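\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\ef}{\epsilon_{\mathrm f}}
\newcommand{\eg}{\epsilon_{\mathrm g}}
\newcommand{\kg}{\kappa_{\mathrm g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inapp}{\par\nobreak\hfill{\small\itshape(Proof in the appendix)}}

\title{\bfseries Accelerated Search under Unreliable Gradient Oracles:\\ The Lower Tail of the Error Governs the Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

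\begin{document}
\maketitle

\begin{abstract}
Known guarantees for accelerated adaptive search with persistent, biased gradient errors stop at an accuracy set by the moments of the error or by a uniform bound on it. We show that the complexity is governed instead by the probability that the error is small. Suppose the error has arbitrary direction and has norm at most $r$ with probability at least $F(r)$, and that a trial uses one gradient estimate and three function values. For smooth convex and strongly convex objectives we prove a high-probability trial bound that is an explicit functional of $F$, and a lower bound for all randomized algorithms. At constant confidence and with sufficiently accurate function values, the two agree for every $F$ up to one logarithm of the condition number $\kappa$ and an absolute rescaling of the errors. They agree up to constants for every concave $F$ and for bounded corruption. For example, if $F(r)=r/(r+\sigma)$, which allows errors with infinite mean, then reducing the gap of a $\mu$-strongly convex objective from $\Delta_0$ to $\eps$ takes $\Theta(\sqrt\kappa\ln(\Delta_0/\eps)+\kappa^{1/4}\sigma/\sqrt{\mu\eps})$ trials, with no accuracy floor.
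\end{abstract}

\section{Introduction}

With exact gradients, Nesterov's method solves
\[
\min_{x\in\R^n}\phi(x)
\]
to accuracy $\eps$ in $O(\sqrt{L/\mu}\,\ln(\Delta_0/\eps))$ steps when $\phi$ is $L$-smooth and $\mu$-strongly convex and the initial gap is at most $\Delta_0$ \cite{Nes04}. Adaptive search methods work with gradient estimates that are accurate only some of the time, and consult function values before moving \cite{CS18,JSX24,SX25}. The two techniques are hard to combine. An estimate can produce descent and still be wrong in a direction that momentum later amplifies.

The closest work is the method \texttt{SAAS} of Zhang, Liao, Han and Guo \cite{ZLHG26}. Each of its trials uses one gradient estimate and up to three function values, whose differences are accurate to $\gamma\ef$ at step size $\gamma$. Let $W$ be the norm of the gradient error. Their main theorem assumes $\E W\le\eg$ and $\E|W-\E W|^q\le\upsilon$ for some $q>1$. For fixed search parameters, it reaches the target with probability $1-\delta$ within
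\begin{equation}\label{eq:saas}
O\Bigl(\sqrt{L/\mu}\,\bigl[\ln(\Phi_0/\eps)+\delta^{-1/(q-1)}\bigr]\Bigr)\ \text{trials},
\qquad\text{provided}\quad
\eps\gtrsim\frac{\eg^2+\upsilon^{2/q}+\ef}{\mu},
\end{equation}
where $\Phi_0$ is an initial Lyapunov value. Two companion theorems treat uniformly bounded corruption and, assuming a bounded trajectory, general convex objectives.

Both the hypotheses and the floor in \eqref{eq:saas} concern how large the error can be. We show that, with the same information per trial, the relevant quantity is how often the error is \emph{small}. Three function values suffice to merge a new estimate into a running one, so that the result is never worse than the running estimate and nearly as good as the new one. Large errors are then harmless, and an occasional accurate estimate is used without being identified. The question becomes how many trials to spend at each point. The answer involves the distribution of $W$ at every scale between $\sqrt{\mu\eps}$ and $(L/\mu)^{1/4}\sqrt{\mu\Delta_0}$.

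\subsection{Problem setting and oracle models}

\begin{assumption}[Objective]\label{as:obj}
The function $\phi:\R^n\to\R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^\star$. Write $\Delta(x):=\phi(x)-\phi(x^\star)$. An initial point $x_{\rm in}$ and a target $\eps>0$ are given, and one of the following holds.
\begin{itemize}
\item[(SC)] $\phi$ is $\mu$-strongly convex with $0<\mu\le L$, and $\Delta(x_{\rm in})\le\Delta_0$, where $\Delta_0\ge\eps$. Set $\bar\mu:=\mu$ and $I:=\lceil\log_4(\Delta_0/\eps)\rceil$.
\item[(GC)] $\|x_{\rm in}-x^\star\|\le R$, where $LR^2\ge\eps$. Set $\bar\mu:=\eps/R^2$ and $I:=0$.
\end{itemize}
In both cases $\kappa:=L/\bar\mu\ge1$.
\end{assumption}

Each oracle answer is drawn from a probability kernel that may depend on the current query and on the whole past, including earlier coin tosses of the algorithm.

\begin{assumption}[First-order oracle, $\mathrm{FO}(F,\kg)$]\label{as:fo}
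Let $F:(0,\infty)\to[0,1]$ be nondecreasing and right-continuous, and let $\kg\ge0$. Given $(y,\gamma)$, the oracle returns $G\in\R^n$ such that, conditionally on the past,
\[
\Prob\bigl\{\|G-\nabla\phi(y)\|\le r+\kg\gamma\|G\|\bigr\}\ge F(r)\qquad\text{for all }r>0 .
\]
\end{assumption}

\begin{assumption}[Zeroth-order oracle, $\mathrm{bZO}(\ef)$ of \cite{ZLHG26}]\label{as:zo}
Given three points and $\gamma>0$, the oracle returns values $f(\cdot)$ with $|f(x)-f(x')-\phi(x)+\phi(x')|\le\gamma\ef$ for any two of the points. The bound $\ef\ge0$ is known.
\end{assumption}

These assumptions are in force throughout. A \emph{trial} is at most one call to FO followed by at most one call to bZO.

\begin{remark}[Scope of the model]\label{rem:scope}
Nothing is assumed about the direction, mean or moments of the error, and $\sup F<1$ is allowed. Both first-order models of \cite{ZLHG26} are included. Their stochastic oracle (sFO) has $\E W\le\eg$, so Markov's inequality gives $F(r)=[1-\eg/r]_+$ with $\kg=0$. Their corrupted oracle (cFO) satisfies Assumption~\ref{as:fo} with $F(r)=(1-\delta_{\rm g})\mathbf 1\{r\ge\eg\}$, and also requires $W\le\eg+\epsilon_{\rm c}$ almost surely.
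\end{remark}

\subsection{Contributions}

\begin{itemize}
\item We give a method, Filtered Accelerated Search (\texttt{FAS}), and a high-probability trial bound for every profile $F$ (Theorems~\ref{thm:sc} and~\ref{thm:gc}). It reaches every target with $F(2^{-12}\sqrt{\bar\mu\eps})>0$. No moment condition, error cap or trajectory bound is needed. Under the hypotheses of \eqref{eq:saas}, the term $\delta^{-1/(q-1)}$ becomes $\ln(1/\delta)$.
\item We prove a lower bound for every $F$, valid for randomized algorithms with exact function values (Theorem~\ref{thm:lb}). It matches the upper bound within a factor $O(\ln\kappa)$ and an absolute rescaling of the argument of $F$.
\item We determine the minimax complexity up to constants for all concave profiles, for power laws with exponent other than $2$, and for bounded corruption (Corollary~\ref{cor:ex}). A version of \texttt{FAS} that knows neither $F$ nor $L$ loses only logarithmic factors (Corollary~\ref{cor:unknown}).
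\end{itemize}

\section{Algorithm: Filtered Accelerated Search}

\texttt{FAS} runs a sequence of epochs and maintains an \emph{incumbent} $\bar x$, initially $x_{\rm in}$. Algorithm~\ref{alg} describes one epoch. At each extrapolated point it refines a gradient estimate through levels $k=d,\dots,0$, where level $k$ aims at accuracy $2^kr$. The refinement is stopped at random, so the expensive levels are rarely executed. The corrections are reweighted as in \cite{McL11,RG15}, so that the mean is that of the finest level.

\begin{algorithm}[ht]
\caption{One epoch of \texttt{FAS}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} start $x_0$; incumbent $\bar x$; $\lambda,r>0$; depth $d\ge2$; integers $b_0\ge\dots\ge b_d\ge1$.
\State \textbf{Initialize:} $z_0:=x_0$, $N:=4^d$, $\gamma:=\lambda/N^2$, $\tau:=2\gamma\max\{r,\ef/r\}$, $\pi_{d+1}:=1$, and
\[
S:=\sum_{k=0}^d2^k\sqrt{b_k},\qquad \pi_k:=\min\Bigl\{1,\frac{2^kS}{N\sqrt{b_k}}\Bigr\}\quad(0\le k\le d).
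\]
\For{$t=0,\dots,N-1$}
\State \textbf{Phase 1: Extrapolation.} $y_t:=\frac{t}{t+2}x_t+\frac{2}{t+2}z_t$.
\State \textbf{Phase 2: Estimation.} Set $h_{d+1}:=0$ and $\hat g_t:=0$.
\For{$k=d,d-1,\dots,0$}
\State With probability $1-\pi_k/\pi_{k+1}$, using a fresh coin, leave this inner loop.
\State Starting from $h_{k+1}$, apply $h\gets\textsc{Filter}(h,y_t)$ a total of $b_k$ times to obtain $h_k$.
\State $\hat g_t\gets\hat g_t+(h_k-h_{k+1})/\pi_k$.
\EndFor
\State \textbf{Phase 3: Update.} $x_{t+1}:=y_t-\gamma\hat g_t$ and $z_{t+1}:=z_t-a_t\hat g_t$, where $a_t:=\gamma(t+1)/200$.
\EndFor
\State \textbf{Safeguard.} Call bZO at $(\bar x,x_N,x_N)$. If $f(x_N)\le f(\bar x)-\gamma\ef$, set $\bar x\gets x_N$.
\Statex
\Function{Filter}{$h,y$}\Comment{one trial}
\State Call FO at $y$ to obtain $G$. If $G=h$, \textbf{return} $h$. Otherwise set $u:=(G-h)/\|G-h\|$.
\State Call bZO at $(y-\tau u,\,y,\,y+\tau u)$ and set
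\[
s^-:=\frac{f(y)-f(y-\tau u)-\gamma\ef}{\tau},\qquad s^+:=\frac{f(y+\tau u)-f(y)+\gamma\ef}{\tau}.
\]
\State \textbf{return} the projection of $h$ onto the slab $\{v:s^-\le\langle v,u\rangle\le s^+\}$.
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic conventions}

All oracle calls in an epoch use its step size $\gamma$. Since $b_k$ is nonincreasing and $S\ge2^d\sqrt{b_d}$, we have $0<\pi_0\le\dots\le\pi_d=1$. If the loop over $t$ is about to exceed $16S^2$ trials, the epoch is \emph{aborted} and the incumbent is kept. An epoch therefore uses at most $16S^2+1$ trials.

By convexity, the slab in \textsc{Filter} contains $\nabla\phi(y)$. By Assumption~\ref{as:zo}, the safeguard never increases $\phi(\bar x)$. These two facts hold for all inputs. Progress requires more.

\begin{definition}[Admissible epoch]\label{def:adm}
An epoch is \emph{admissible} if
\[
L\lambda\ge2,\qquad L\gamma\max\{160,\ef/r^2\}\le1,\qquad \kg\gamma\le2^{-d-1},\qquad b_kF(2^kr)\ge2\quad(0\le k\le d).
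\]
\end{definition}

In the rest of this section the epoch is admissible and the abort rule is switched off. We write $\E_t$ for expectation conditional on everything before Phase~2 of step $t$, and $g_t:=\nabla\phi(y_t)$.

\subsection{Filtering unreliable trials}

\begin{lemma}[One trial]\label{lem:filter}
Let $g:=\nabla\phi(y)$ and let $h^+$ be the output of \textsc{Filter}$(h,y)$. Then
\[
\|h^+-g\|\le\min\bigl\{\|h-g\|,\ \|G-g\|+2r\bigr\}.
\]
\end{lemma}
\begin{proof}
The case $G=h$ is trivial. Otherwise convexity, smoothness and Assumption~\ref{as:zo} show that $s^+-\langle g,u\rangle$ and $\langle g,u\rangle-s^-$ both lie between $0$ and
\[
\frac{L\tau}{2}+\frac{2\gamma\ef}{\tau}\le L\gamma\max\{1,\ef/r^2\}\,r+r\le2r .
\]
Thus $g$ lies in the slab, and projecting does not increase the distance to $g$. The points $h^+$, $h$ and $G$ differ by multiples of $u$. Hence $h^+-g$ and $G-g$ have the same component orthogonal to $u$, while $|\langle h^+-g,u\rangle|\le2r$.
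\end{proof}

The first bound has no additive term, so function-value errors do not accumulate over a long batch. Counting the accurate trials at each scale gives the following estimate.

\begin{lemma}[Bias, second moment and cost]\label{lem:est}
Let $V_t:=\|g_t\|^2+16Nr^2$. Then
\[
\|\E_t\hat g_t-g_t\|^2\le4V_t/N,\qquad \E_t\|\hat g_t\|^2\le40V_t ,
\]
and the conditional expected number of trials in step $t$ is at most $S^2/N$.\inapp
\end{lemma}

\subsection{Momentum and Lyapunov function}

Set $A_t:=\sum_{i<t}a_i=\gamma t(t+1)/400$ and
\[
\Psi_t:=A_t\Delta(x_t)+\tfrac12\|z_t-x^\star\|^2 .
\]
The weights $a_t$ are a fixed fraction of the classical ones. As in \cite{VBS19,GSW24,ZLHG26}, this leaves part of the descent available to absorb errors.

\begin{lemma}[One-step recursion]\label{lem:lyap}
For $0\le t<N$,
\[
\E_t\Psi_{t+1}\le(1+1/N)\Psi_t+8\gamma Nr^2A_{t+1}.
\]
\end{lemma}
\begin{proof}
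Let $e_t:=\E_t\hat g_t-g_t$. Smoothness, Lemma~\ref{lem:est}, $N\ge16$ and $L\gamma\le1/160$ give
\begin{align}
\E_t\Delta(x_{t+1})&\le\Delta(y_t)-\frac\gamma2\|g_t\|^2+\frac\gamma2\|e_t\|^2+20L\gamma^2V_t\notag\\
&\le\Delta(y_t)-\frac\gamma2\|g_t\|^2+\frac\gamma4V_t .\label{eq:desc}
\end{align}
By Young's inequality, $a_t|\langle e_t,z_t-x^\star\rangle|\le\frac1{2N}\|z_t-x^\star\|^2+2a_t^2V_t$. Hence
\begin{equation}\label{eq:dist}
\tfrac12\E_t\|z_{t+1}-x^\star\|^2\le\tfrac12(1+1/N)\|z_t-x^\star\|^2-a_t\langle g_t,z_t-x^\star\rangle+22a_t^2V_t ,
\end{equation}
and $22a_t^2\le\gamma A_{t+1}/4$. Since $A_{t+1}y_t=A_tx_t+a_tz_t$, convexity gives
\[
A_{t+1}\Delta(y_t)\le A_t\Delta(x_t)+a_t\langle g_t,z_t-x^\star\rangle .
\]
Add this inequality, \eqref{eq:dist}, and $A_{t+1}$ times \eqref{eq:desc}. The remaining error term is $\frac\gamma2A_{t+1}(V_t-\|g_t\|^2)=8\gamma Nr^2A_{t+1}$.
\end{proof}

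\section{Complexity analysis}

\subsection{A common epoch bound}

\begin{theorem}[Progress in one epoch]\label{thm:epoch}
Consider an admissible epoch, conditionally on the past. Let $\mathcal A$ be the event that it is aborted and let $\bar x^+$ be the new incumbent. Then $\Delta(\bar x^+)\le\Delta(\bar x)$, $\Prob(\mathcal A)\le1/16$, and
\[
\E\bigl[\Delta(\bar x^+)\mathbf 1_{\mathcal A^c}\bigr]\le\frac{544\|x_0-x^\star\|^2}{\lambda}+23\lambda r^2 .
\]
\end{theorem}
\begin{proof}
Without the abort rule, the loop uses at most $S^2$ trials in expectation by Lemma~\ref{lem:est}. Markov's inequality gives $\Prob(\mathcal A)\le1/16$. For the same uninterrupted run, Lemma~\ref{lem:lyap} and $\gamma N^2=\lambda$ give
\[
\E\Psi_N\le e\bigl(\tfrac12\|x_0-x^\star\|^2+8\lambda r^2A_N\bigr).
\]
Since $A_N\ge\lambda/400$, we obtain $\E\Delta(x_N)\le544\|x_0-x^\star\|^2/\lambda+22\lambda r^2$. On $\mathcal A^c$ the two runs coincide, and the safeguard gives $\Delta(\bar x^+)\le\Delta(x_N)+2\gamma\ef$. Finally, $2\gamma\ef\le2r^2/L\le\lambda r^2$.
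\end{proof}

The trial bounds are expressed through three functionals of the profile, with the convention $1/0=\infty$:
\begin{equation}\label{eq:functionals}
\cU_K(r):=\Biggl(\sum_{k=0}^K\frac{2^k}{\sqrt{F(2^kr)}}\Biggr)^{2},\qquad
\cV_K(r):=\sum_{k=0}^K\frac{4^k}{F(2^kr)},\qquad
\cP_{K,I}(r):=\sum_{i=1}^I\frac{4^K}{F(2^{K+i}r)} .
\end{equation}
All three are nonincreasing in $r$. The Cauchy--Schwarz inequality and the monotonicity of $F$ give
\begin{equation}\label{eq:compare}
\cV_K\le\cU_K\le(K+1)\cV_K,\qquad \cU_{K+1}\le9\,\cU_K,\qquad \cV_{K+1}\le5\cV_K,\qquad \cP_{K+1,I}\le4\cP_{K,I}.
\end{equation}

\begin{definition}[Parameters of \texttt{FAS}]\label{def:par}
Fix $\delta\in(0,1/2]$ and set
\[
\lambda:=2^{16}/\bar\mu,\qquad r_\eps:=2^{-12}\sqrt{\bar\mu\eps},\qquad J:=\lceil\log_4(1/\delta)\rceil .
\]
Let $K\ge0$ be the least integer with
\begin{equation}\label{eq:K}
4^K\ge\max\Bigl\{\sqrt\kappa,\ \sqrt{\kappa\ef/(\bar\mu\eps)},\ (\kg/\bar\mu)^{2/3}\Bigr\}.
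\end{equation}
An \emph{epoch of index $i\ge0$} uses this $\lambda$, with $r=2^ir_\eps$, $d=K+10$ and $b_k=\lceil2/F(2^kr)\rceil$.
\end{definition}

If $\ef\le\bar\mu\eps$ and $\kg\le L^{3/4}\bar\mu^{1/4}$, the first term in \eqref{eq:K} is the largest. Then $4^K=\Theta(\sqrt\kappa)$, and every oracle call uses one fixed step size $\gamma=\Theta(1/L)$. Below, $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

\subsection{Strongly convex objectives}

In case (SC), \texttt{FAS} runs epochs of indices $I-1,\dots,1,0$, followed by $J$ further epochs of index $0$. Each epoch starts at the incumbent.

\begin{theorem}[Strongly convex complexity]\label{thm:sc}
In case (SC), suppose $F(r_\eps)>0$. Then \texttt{FAS} uses at most
\[
C\bigl[\cP_{K,I}(r_\eps)+\cU_K(r_\eps)\ln(1/\delta)\bigr]
\]
trials, and its final incumbent satisfies $\Delta(\bar x)\le\eps$ with probability at least $1-\delta$.\inapp
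\end{theorem}

Bounding every value of $F$ in \eqref{eq:functionals} below by $F(r_\eps)$, and using Remark~\ref{rem:scope}, gives a direct comparison with \cite{ZLHG26}.

\begin{corollary}[The oracles of \texttt{SAAS}]\label{cor:saas}
In case (SC), let $\eps\ge2^{26}(\eg^2+\ef)/\mu$. If the gradient error has conditional mean norm at most $\eg$, then
\[
O\Bigl(\sqrt{L/\mu}\,\ln\frac{\Delta_0}{\eps\delta}\Bigr)
\]
trials suffice with probability $1-\delta$. The same bound divided by $1-\delta_{\rm g}$ holds under cFO with $\epsilon_{\rm c}=\infty$ and $\kg\le L^{3/4}\mu^{1/4}$.
\end{corollary}

\begin{remark}[Accuracy and confidence]
Compared with \eqref{eq:saas}, the corollary drops the $q$th moment, removes $\upsilon$ from the floor, and makes the cost of confidence logarithmic. Theorem~\ref{thm:sc} goes further: if $F(r)>0$ for all $r>0$, there is no floor at all. The cFO theorem of \cite{ZLHG26} needs $\kg=O(\mu)$ and $\eps\gtrsim\kappa\delta_{\rm g}^2\epsilon_{\rm c}^2/\mu$. Within that range its confidence term is additive, so it can be smaller than ours when $\delta$ is very small.
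\end{remark}

\subsection{General convex objectives}

In case (GC), \texttt{FAS} runs $J$ epochs of index $0$, each starting at $x_{\rm in}$.

\begin{theorem}[General convex complexity]\label{thm:gc}
In case (GC), suppose $F(r_\eps)>0$, where $r_\eps=2^{-12}\eps/R$. Then \texttt{FAS} uses at most $C\,\cU_K(r_\eps)\ln(1/\delta)$ trials, and its final incumbent satisfies $\Delta(\bar x)\le\eps$ with probability at least $1-\delta$.\inapp
\end{theorem}

For example, if $\E W\le\eg$ and $\eps\ge2^{13}R\sqrt{\eg^2+\ef}$, the bound is $O(\sqrt{LR^2/\eps}\,\ln(1/\delta))$. The corresponding result of \cite{ZLHG26} assumes that the auxiliary iterates stay bounded almost surely and has an additive confidence term $\delta^{-1/(q-1)}$. Here only the initial distance is bounded, and that bound is an input.

In both cases the incumbent never gets worse, so unknown parameters can be guessed safely.

\begin{corollary}[Unknown parameters]\label{cor:unknown}
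In the setting of Theorem~\ref{thm:sc} or~\ref{thm:gc}, there are variants of \texttt{FAS} that run indefinitely and whose incumbent, with probability at least $1-\delta$, satisfies $\Delta(\bar x)\le\eps$ from trial $T$ onward, where:
\begin{itemize}
\item[(i)] without knowledge of $L$ and $\kg$, $T$ is at most four times the bound of the theorem;
\item[(ii)] without knowledge of $F$, $L$ and $\kg$, $T\le C(I+J)\,\cV_K(r_\eps)\ln^3\bigl(2\cV_K(r_\eps)\bigr)$.
\end{itemize}
\inapp
\end{corollary}

\subsection{A lower bound for every profile}

Now let $\kg=\ef=0$, so that $K=\lceil\log_4\sqrt\kappa\rceil$. A lower bound for these oracles also applies to larger values of $\kg$ and $\ef$. Fix $F$ and the parameters of case (SC) or (GC). Let $T^\star$ be the least $T$ such that, in every dimension, some randomized algorithm with at most $T$ trials returns a point with $\Delta\le\eps$ with probability at least $1/2$, for every objective and oracle satisfying the assumptions.

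\begin{theorem}[Minimax trial complexity]\label{thm:lb}
Let $\kappa\ge2^{24}$, and in case (SC) let $\Delta_0\ge2^{12}\eps$. Put $\bar r_\eps:=2^{13}\sqrt{\bar\mu\eps}$. For every profile $F$,
\begin{equation}\label{eq:minimax}
c\bigl[\cP_{K,I}(\bar r_\eps)+\cV_K(\bar r_\eps)\bigr]\ \le\ T^\star\ \le\ C\bigl[\cP_{K,I}(r_\eps)+\cU_K(r_\eps)\bigr].
\end{equation}
The lower bound holds even if the law of the gradient estimate depends only on the query point, and even if querying any point with $\Delta\le\eps$ counts as success.\inapp
\end{theorem}

By \eqref{eq:compare}, the two sides of \eqref{eq:minimax} differ only by absolute constants, by the ratio $\bar r_\eps/r_\eps=2^{25}$ inside $F$, and by a factor of at most $K+1$. In particular, $T^\star$ is finite if $F(r_\eps)>0$ and infinite if $F(\bar r_\eps)=0$. The true accuracy floor is thus set by $\inf\{r:F(r)>0\}$.

\begin{remark}[Function values are needed]
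Suppose $F(2r)\le1/2$. An oracle returning $\mu y+r$ or $\mu y-r$ with equal probabilities satisfies $\mathrm{FO}(F,0)$ for both functions $\frac\mu2x^2\pm rx$. No point has gap below $r^2/(2\mu)$ for both. A method that must choose its output from gradient estimates alone therefore has a floor set by the median of $F$.
\end{remark}

\section{Examples}

We write $\asymp$ for equality up to constant factors that depend at most on the exponent $a$.

\begin{corollary}[Sharp complexities]\label{cor:ex}
Assume the setting of Theorem~\ref{thm:lb}.
\begin{itemize}
\item[(i)] If $F>0$ and $F(r)/r^a$ is nonincreasing for some $a\in(0,2)$, in particular if $F$ is positive and concave, then
\[
T^\star\asymp\sum_{i=0}^I\frac{\sqrt\kappa}{F\bigl(2^i\kappa^{1/4}\sqrt{\bar\mu\eps}\bigr)} .
\]
\item[(ii)] If $F(r)=\min\{1,(r/\sigma)^a\}$ with $a>0$ and $a\ne2$, then
\[
T^\star\asymp\sqrt\kappa\,(I+1)+\kappa^{[2-a]_+/4}\Bigl(\frac{\sigma^2}{\bar\mu\eps}\Bigr)^{a/2}.
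\]
\item[(iii)] If $F(r)=p\in(0,1]$ for $r<\sigma$ and $F(r)=1$ for $r\ge\sigma$, where $\sigma>\bar r_\eps$, then
\[
T^\star\asymp\sqrt\kappa\,(I+1)+\frac{\sqrt\kappa}{p}\min\Bigl\{I+1,\ \ln\Bigl(1+\frac{\sigma^2}{\sqrt\kappa\,\bar\mu\eps}\Bigr)\Bigr\}.
\]
\end{itemize}
\end{corollary}
\begin{proof}
We evaluate \eqref{eq:functionals} at $r\in\{r_\eps,\bar r_\eps\}$, using $2^K\asymp\kappa^{1/4}$.

(i) The $k$th term of $\sqrt{\cU_K}$ is at most $2^{(1-a/2)(k-K)}$ times the last one. Hence $\cU_K\asymp\cV_K\asymp4^K/F(2^Kr)$. Rescaling the argument of $F$ by a constant changes $F$ by at most a constant factor.

(ii) Here $1/F(r)\asymp1+(\sigma/r)^a$. Summing geometric series gives $\cU_K\asymp\cV_K\asymp4^K+2^{[2-a]_+K}(\sigma/r)^a$ and $4^KI\le\cP_{K,I}\lesssim4^KI+2^{(2-a)K}(\sigma/r)^a$.

(iii) Here $1/F(r)\asymp1+p^{-1}\mathbf 1\{r<\sigma\}$. Put $s:=\sigma^2/(4^Kr^2)$. Since $\sigma>r$,
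\[
\cU_K\asymp\cV_K\asymp4^K\bigl(1+p^{-1}\min\{1,s\}\bigr),\qquad
\cP_{K,I}\asymp4^K\bigl(I+p^{-1}\#\{1\le i\le I:4^i<s\}\bigr).
\]
The two coefficients of $4^K/p$ add up to $\min\{I+1,\ln(1+s)\}$ within constant factors.
\end{proof}

Part (i) covers every error magnitude with a nonincreasing density on $(0,\infty)$, such as an absolute Gaussian, Student or Cauchy variable. The cost then depends only on $F$ at scales $\kappa^{1/4}\sqrt{\bar\mu\eps}$ and above, although the much smaller error $\bar r_\eps$, if present on every call, can make the target unattainable. Taking $F(r)=r/(r+\sigma)$ gives the rate in the abstract. Part (iii) is the cFO model of \cite{ZLHG26} with $\eg=\kg=0$, $\delta_{\rm g}=1-p$ and $\epsilon_{\rm c}=\sigma$.

\section{Related work}

\paragraph{Probabilistic models and adaptive search.}
Non-accelerated search tolerates arbitrary gradient errors outside an event of fixed probability \cite{CS18,JSX24}, and this probability may be below one half \cite{SX25}. These analyses use one accuracy level and one probability, which amounts to a single value of $F$. Accelerated search has needed control of every outcome: decaying mean-square errors in \cite{NST25}, and moments or a cap in \cite{ZLHG26}. We take the notion of a trial and the oracle bZO from the latter. Clipping gives acceleration under heavy tails when the estimates are unbiased \cite{GDG20}.

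\paragraph{Multilevel estimators.}
The randomized telescoping sum in Phase~2, its variance formula, and the square-root allocation of the probabilities come from McLeish \cite{McL11} and Rhee and Glynn \cite{RG15}. Hu et al.\ \cite{HWCH24} apply such estimators to optimization with biased oracles. The closest result is that of Paing and Jacot \cite{PJ26}, whose algorithm can buy guaranteed accuracy $r$ at cost of order $r^{-a}$. Their upper bounds have the same exponents as Corollary~\ref{cor:ex}(ii), including the transition at $a=2$. Their lower bound is sharp for $a>2$ and has no factor $\kappa^{(2-a)/4}$ for $a<2$. In our model accuracy is neither chosen nor reported, errors may be unbounded, and $F$ is arbitrary. Also, one accurate answer serves many scales at once, so lower bounds for purchased accuracy do not transfer directly.

\paragraph{Function values and gradient hints.}
\textsc{Filter} is a Kaczmarz-type projection. Such updates of a gradient estimate appear in \cite{HMR18}, and finite differences along untrusted directions are used in \cite{CWZ21,RQM26}. Lemma~\ref{lem:filter} relies on probing along $G-h$ and on bracketing the derivative by convexity. Lemma~\ref{lem:lyap} follows the usual analysis of stochastic acceleration \cite{Lan12,VBS19}.

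\paragraph{Lower bounds.}
Our construction builds on Nesterov's chain \cite{Nes04}, on flat regions and random rotations \cite{WS16,CDHS20}, and on chains that advance only with some probability \cite{ACD23}. The additional step is to cap the force carried by each link and to run chains at many force scales in parallel, with lengths matched to $F$. Lower bounds for relative rather than absolute errors are studied in \cite{VG26}.

\section{Conclusion}

Given three function values per gradient estimate, both the attainable accuracy and the cost of accelerated optimization are governed by how often the gradient error is small. Two gaps remain. The factor between $\cV_K$ and $\cU_K$ is of order $\ln\kappa$ when $F(r)$ is proportional to $r^2$ across the relevant scales, and we do not determine the exact order there. We also do not prove that the dependence on $\delta$ is optimal. The results concern oracle complexity: the constants are large, and unlike \texttt{SAAS} the method takes $\eps$, $\delta$, and $\Delta_0$ or $R$ as inputs.

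\appendix
\section{Proofs}

\subsection{Auxiliary results}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:est}}]
We condition on the past and drop the index $t$. Let $h_d,\dots,h_0$ be the sequence produced when every coin says ``continue''. Until it stops, the actual procedure has the same history as this full run, and its coins do not depend on the oracle answers. The law of $\hat g$ can therefore be realized by generating the full sequence and then drawing the stopping level independently. Level $k$ is executed with probability $\pi_k$.

\emph{Step 1: Accuracy of each level.}
Put $\varrho:=4r+2^{-d}\|g\|$, so that $N\varrho^2\le2V$. Call a trial \emph{$j$-true} if $\|G-g\|\le2^jr+\kg\gamma\|G\|$. Since $\|G\|\le\|g\|+\|G-g\|$ and $\kg\gamma\le2^{-d-1}$, such a trial has $\|G-g\|\le2^{j+1}r+2^{-d}\|g\|$. By Lemma~\ref{lem:filter}, the running estimate is within $2^j\varrho$ of $g$ from that trial on. It also starts at $0$, so its error never exceeds $\|g\|\le2^d\varrho$.

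For $k\le j\le d$, the levels $j,\dots,k$ contain at least $(j-k+1)b_j$ trials. Each is $j$-true with conditional probability at least $F(2^jr)\ge2/b_j$. Hence
\[
\Prob\{\|h_k-g\|>2^j\varrho\}\le e^{-2(j-k+1)} .
\]
For $j>d$ this event is empty. Summing over dyadic shells gives
\begin{equation}\label{eq:level}
\E\|h_k-g\|^2\le4^k\varrho^2+\sum_{j\ge k}3\cdot4^j\varrho^2e^{-2(j-k+1)}
=\Bigl(1+\frac{3}{e^2-4}\Bigr)4^k\varrho^2\le2\cdot4^k\varrho^2 .
\end{equation}

\emph{Step 2: Bias and second moment.}
Let $M_k:=\mathbf 1\{\text{level $k$ is executed}\}/\pi_k$. Then $M_d=1,M_{d-1},\dots,M_0$ is a martingale independent of $(h_k)$. Summation by parts gives
\[
\hat g-h_0=\sum_{k=0}^{d-1}(M_k-M_{k+1})(h_0-h_{k+1}).
\]
Thus $\E[\hat g\mid h_d,\dots,h_0]=h_0$, and \eqref{eq:level} gives $\|\E\hat g-g\|^2\le2\varrho^2\le4V/N$.

The martingale increments are orthogonal, with
\[
\E(M_k-M_{k+1})^2=\frac1{\pi_k}-\frac1{\pi_{k+1}}\le\frac1{\pi_k}-1\le\frac{N\sqrt{b_k}}{2^kS}.
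\]
By \eqref{eq:level} and Minkowski's inequality, $\E\|h_0-h_{k+1}\|^2\le2(1+2^{k+1})^2\varrho^2\le18\cdot4^k\varrho^2$. Therefore
\[
\E\|\hat g-h_0\|^2\le\frac{18N\varrho^2}{S}\sum_{k<d}2^k\sqrt{b_k}\le36V .
\]
Since $\|h_0\|\le2\|g\|$, we get $\E\|\hat g\|^2=\E\|h_0\|^2+\E\|\hat g-h_0\|^2\le40V$.

\emph{Step 3: Cost.}
The expected number of trials is $\sum_k\pi_kb_k\le(S/N)\sum_k2^k\sqrt{b_k}=S^2/N$.
\end{proof}

\paragraph{Chains with bounded forces.}
Fix $\nu>0$. A \emph{chain} has an amplitude $a>0$ and positive integer parameters $m$ and $D$. Set $v_i:=a2^{-i/m}$ for $0\le i\le D$. For $1\le i\le D$ set
\[
\ell_i:=v_{i-1}-v_i,\qquad \xi_i:=2\nu\sum_{j=i}^Dv_j,\qquad
\psi_i(s):=\xi_i\int_{-\infty}^s\min\bigl\{1,[2s'/\ell_i-1]_+\bigr\}\,ds' .
\]
The link $\psi_i$ is convex, vanishes on $(-\infty,\ell_i/2]$, and has slope $\xi_i$ on $[\ell_i,\infty)$. The chain function is
\[
H(u):=\sum_{i=1}^D\psi_i(u_{i-1}-u_i),\qquad u\in\R^D,\quad u_0:=a .
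\]
From $1/(2m)\le1-2^{-1/m}\le2^{1/m}-1\le1$ we obtain
\begin{equation}\label{eq:chain}
v_i/(2m)\le\ell_i\le v_i,\qquad \xi_i\le4\nu mv_i .
\end{equation}
Each link has curvature at most $2\xi_i/\ell_i\le16\nu m^2$. So $H$ is nonnegative, convex, Lipschitz and $64\nu m^2$-smooth. Moreover $H(0)=\psi_1(a)\le4\nu ma^2$. At $v=(v_1,\dots,v_D)$ we have $\partial_iH(v)=-\xi_i+\xi_{i+1}=-2\nu v_i$, where $\xi_{D+1}:=0$.

A \emph{system} is a finite family of chains, indexed by $k$, with a threshold $\theta_{k,i}>0$ for each coordinate. We require that, for every $z>0$ and every selection of at most one coordinate $i_k$ per chain,
\begin{equation}\label{eq:budget}
\sum_{k:\ \theta_{k,i_k}<z}\xi_{k,i_k}^2\le z^2 .
\end{equation}
Its \emph{reveal process} is driven by independent variables $Z_1,Z_2,\ldots\in[0,\infty]$ with $\Prob\{Z_t\le z\}=F(z)$ for $z>0$. Initially all coordinates are hidden. At time $t$, in each chain $k$, the first hidden coordinate $i$ (if any) is revealed if $Z_t\le\theta_{k,i}$.

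\begin{lemma}[From chains to hard instances]\label{lem:hide}
Suppose that, with probability at least $3/4$, the coordinates still hidden after time $T$ satisfy $\sum v_{k,i}^2>4\eps/\nu$. Then for all large $n$ and every randomized algorithm making at most $T$ trials in $\R^n$, there are an objective $\phi$ and an oracle $\mathrm{FO}(F,0)$, whose law depends only on the query point, with the following properties.
\begin{itemize}
\item $\phi$ is $\nu$-strongly convex and $67\nu\max_km_k^2$-smooth, and $\Delta(0)\le4\nu\sum_km_ka_k^2$.
\item With exact function values and with probability at least $2/3$, every point queried or returned has $\Delta>\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: The objective.}
Let $H$ now denote the sum of the chain functions on disjoint groups of coordinates. Let $D$ be the total number of coordinates and $v=(v_{k,i})\in\R^D$. Let $Q\in\R^{n\times D}$ have orthonormal columns $q_{k,i}$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $\rho>\|v\|$ put
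\[
\chi(x):=\chi_0(\|x\|/\rho),\qquad \phi(x):=\chi(x)H(Q^\top x)+\nu\|x\|^2 .
\]
Uniformly in $n$, we have $\|\nabla\chi\|=O(1/\rho)$ and $\|\nabla^2\chi\|=O(1/\rho^2)$. Also $\nabla H$ is bounded, so $H(Q^\top x)=O(\rho)$ on the support of $\chi$. Thus $\nabla\phi$ is Lipschitz, and almost everywhere
\[
\nabla^2\phi=2\nu\,\mathrm{Id}+\chi\,Q\,\nabla^2H\,Q^\top+O(1/\rho)
\]
in operator norm. Fix $\rho$, independently of $n$ and $Q$, so that the last term has norm at most $\nu$. The curvature bounds follow. Since $\rho>\|v\|$, we have $\nabla\phi(Qv)=0$, so $x^\star=Qv$. Since $\phi\ge0$, we have $\Delta(0)\le H(0)$.

\emph{Step 2: The oracle.}
With $u:=Q^\top y$,
\begin{equation}\label{eq:grad}
\nabla\phi(y)=2\nu y+H(u)\nabla\chi(y)+\chi(y)\sum_{k,i}\partial_{k,i}H(u)\,q_{k,i}.
\end{equation}
Let $\zeta:=\frac14\min_{k,i}\ell_{k,i}$. Let $j_k\in\{1,\dots,D_k+1\}$ be the least index such that $|u_{k,i}|\le\zeta$ for all $j_k\le i\le D_k$. Every link after $j_k$ has argument at most $2\zeta$ and hence zero slope. So $\partial_{k,i}H(u)=0$ for $i>j_k$, and $|\partial_{k,j_k}H(u)|\le\xi_{k,j_k}$ if $j_k\le D_k$.

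At trial $t$ the oracle returns \eqref{eq:grad} after \emph{deleting} the term $(k,j_k)$ in every chain with $j_k\le D_k$ and $\theta_{k,j_k}<Z_t$. By \eqref{eq:budget}, the error is at most $Z_t$. This is an oracle $\mathrm{FO}(F,0)$ whose law depends only on $y$.

\emph{Step 3: An auxiliary run.}
Draw $Q$ uniformly at random. Let the reveals of time $t$ occur just after the gradient query point of trial $t$ is chosen. Consider a second run with the same seed and the same $Z_t$, in which the oracle also omits from \eqref{eq:grad} all terms with hidden coordinates. Given the seed and the $Z_t$, every answer in this run, including every function value, is determined by the \emph{record}: the points $x$ chosen so far, the vectors $Q^\top x$, and the revealed columns.

Let $\mathcal E$ be the following event: every point $x$ queried or returned in the auxiliary run with $\|x\|\le2\rho$ satisfies $|\langle q,x\rangle|\le\zeta$ for all columns $q$ that are hidden when $x$ is chosen.

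On $\mathcal E$ the omissions change nothing. If $\|y\|>2\rho$, then $\chi(y)=0$. Otherwise $j_k$ is at most the first hidden index of chain $k$, so a hidden coordinate can contribute only if it equals $j_k$. That coordinate is deleted if $\theta_{k,j_k}<Z_t$ and revealed if not. By induction, the two runs coincide on $\mathcal E$.

\emph{Step 4: The event $\mathcal E$ is likely.}
Condition on the seed and the $Z_t$, which fixes the reveal schedule. The auxiliary run chooses at most $M:=4T+1$ points. At any moment let $\mathcal S$ be the span of the recorded points and the revealed columns, let $\Pi$ be the orthogonal projector onto $\mathcal S$, and let $\omega:=\max\|\Pi q\|^2$ over hidden columns $q$. Initially $\omega=0$.

Replacing $Q$ by $OQ$, with $O$ orthogonal and fixing $\mathcal S$ pointwise, leaves the record unchanged. By induction over the observations, the conditional law of $Q$ given the record is therefore invariant under all such $O$. A new point outside $\mathcal S$ enlarges it by a unit vector $e\perp\mathcal S$ determined by the record. This increases $\omega$ by at most $\|Q^\top e\|^2$, and invariance gives $\E\|Q^\top e\|^2\le D/(n-M-D)$.

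Revealing a column $q'$ enlarges $\mathcal S$ by $q'-\Pi q'$. For any other hidden column $q$, orthogonality gives $\langle q,q'-\Pi q'\rangle=-\langle\Pi q,\Pi q'\rangle$. Hence $\omega$ increases by at most $\omega^2/(1-\omega)$, and so at most doubles when $\omega\le1/2$.

There are at most $D$ reveals. Let $X$ be the sum of $\|Q^\top e\|^2$ over all new points. If $2^DX\le\min\{1/2,\zeta^2/(4\rho^2)\}$, then $\omega\le2^DX$ throughout, and $\mathcal E$ holds. Since $\E X\le MD/(n-M-D)$, Markov's inequality gives $\Prob(\mathcal E)\ge11/12$ for all large $n$, uniformly over algorithms.

\emph{Step 5: The gap.}
Let $\Sigma$ be the sum of $v_{k,i}^2$ over the coordinates hidden after time $T$. On $\mathcal E$, let $x$ be any point queried or returned. If $\|x\|\le2\rho$, then $\zeta\le v_{k,i}/4$ gives $\|x-x^\star\|^2\ge\frac9{16}\Sigma$. Otherwise $\|x-x^\star\|^2>\rho^2>\Sigma$. In both cases $\Delta(x)\ge\nu\Sigma/4$. With probability at least $3/4-1/12=2/3$, all these points therefore have $\Delta>\eps$. By averaging, the same holds for some fixed $Q$.
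\end{proof}

\subsection{Complexity results}

We first check admissibility. For any $d\ge K+10$ and $r\ge r_\eps$,
\[
L\gamma=2^{16}\kappa\,16^{-d}\le2^{-24}\kappa\,16^{-K},\qquad
\frac{\ef}{r^2}\le\frac{2^{24}\ef}{\bar\mu\eps},\qquad
2^{d+1}\kg\gamma=2^{17}\frac{\kg}{\bar\mu}\,8^{-d}.
\]
Together with \eqref{eq:K} and $L\lambda=2^{16}\kappa$, these give the first three conditions of Definition~\ref{def:adm}. The fourth holds by the choice of $b_k$. The probability estimates below use only admissibility and the values of $\lambda$ and $r$, so they hold for every $d\ge K+10$ and all admissible batch sizes.

With the choices of Definition~\ref{def:par}, $b_k\le3/F(2^kr)$ and hence $S^2\le3\,\cU_d(r)$. By \eqref{eq:compare}, an epoch of index $i$ uses at most $C\,\cU_K(2^ir_\eps)$ trials. It also has $\lambda r^2=4^i\eps/256$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sc}}]
\emph{Step 1: Success probability.}
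Let $\Delta^-$ and $\Delta^+$ be the gaps of the incumbent before and after an epoch of index $i$. Strong convexity gives $\|x_0-x^\star\|^2\le2\Delta^-/\mu$. By Theorem~\ref{thm:epoch},
\begin{equation}\label{eq:contract}
\E[\Delta^+\mid\text{past}]\le\Bigl(\frac1{16}+\frac{1088}{2^{16}}\Bigr)\Delta^-+\frac{23}{256}4^i\eps\le\frac{\Delta^-+4^i\eps}{8}.
\end{equation}
The initial gap is at most $4^I\eps$. By induction, the expected gap is at most $4^i\eps$ after the epoch of index $i$, and hence at most $\eps$ after the first $I$ epochs. In each of the last $J$ epochs, $\Delta^+\le\Delta^-$ and \eqref{eq:contract} give
\[
\E\bigl[\Delta^+\mathbf 1\{\Delta^+>\eps\}\bigr]\le\tfrac18\E\bigl[(\Delta^-+\eps)\mathbf 1\{\Delta^->\eps\}\bigr]\le\tfrac14\E\bigl[\Delta^-\mathbf 1\{\Delta^->\eps\}\bigr].
\]
The final gap therefore exceeds $\eps$ with probability at most $4^{-J}\le\delta$.

\emph{Step 2: Trial count.}
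Write $w_l:=F(2^lr_\eps)^{-1/2}$. Then
\[
\sqrt{\cU_K(2^ir_\eps)}=2^{-i}\sum_{l=i}^{K+i}2^lw_l\le2^{-i}\sqrt{\cU_K(r_\eps)}+2^K\sum_{j=1}^i2^{j-i}w_{K+j}.
\]
Squaring and applying the Cauchy--Schwarz inequality gives
\[
\cU_K(2^ir_\eps)\le2\cdot4^{-i}\,\cU_K(r_\eps)+4^{K+1}\sum_{j=1}^i2^{j-i}w_{K+j}^2 .
\]
Hence $\sum_{i<I}\cU_K(2^ir_\eps)\le\frac83\,\cU_K(r_\eps)+8\cP_{K,I}(r_\eps)$. The last $J$ epochs add at most $CJ\,\cU_K(r_\eps)$ trials.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gc}}]
In each epoch, Theorem~\ref{thm:epoch} gives, conditionally on the past,
\[
\E\bigl[\Delta(\bar x^+)\mathbf 1_{\mathcal A^c}\bigr]\le\Bigl(\frac{544}{2^{16}}+\frac{23}{256}\Bigr)\eps\le\frac\eps8 .
\]
So $\Delta(\bar x^+)>\eps$ has conditional probability at most $1/16+1/8<1/4$. The gap of the incumbent never increases. The final gap thus exceeds $\eps$ only if all $J$ epochs fail, which has probability at most $4^{-J}\le\delta$. Each epoch uses at most $C\,\cU_K(r_\eps)$ trials.
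\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:unknown}}]
Both variants run \texttt{FAS} repeatedly and keep the incumbent between runs. Inadmissible runs cannot increase its gap, so one admissible run suffices.

(i) Let $B(d)$ be the sum of the caps $16S^2+1$ over the epochs of a run at depth $d$. It is increasing, unbounded, and computable without $L$ or $\kg$. For $l=1,2,\dots$, run \texttt{FAS} at the largest $d\ge2$ with $B(d)\le2^l$, if there is one. The first $l$ with $2^l\ge B(K+10)$ gives an admissible run, and that run ends within $4B(K+10)$ trials in total.

(ii) For $l=2,3,\dots$ and each $d\in\{2,\dots,l\}$, run \texttt{FAS} at depth $d$ with $b_k=4^{l-k}$ in every epoch. Then $S=(d+1)2^l$, so all runs up to a given $l$ use $O((I+J)l^34^l)$ trials. Let $l$ be the least integer with $4^l\ge2\cV_{K+10}(r_\eps)$. Then $l\ge K+10$, and $b_kF(2^{k+i}r_\eps)\ge2$ for all $k\le K+10$ and $i\ge0$. The run with $d=K+10$ is therefore admissible. Finally, $4^l\le C\cV_K(r_\eps)$ by \eqref{eq:compare}.
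\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lb}}]
The upper bound is Theorem~\ref{thm:sc} or~\ref{thm:gc} with $\delta=1/2$. For the lower bound take $x_{\rm in}=0$. Set $\nu:=\mu$ in case (SC) and $\nu:=2^{12}\bar\mu$ in case (GC), and put
\[
r:=2^7\sqrt{\nu\eps}\le\bar r_\eps,\qquad K_0:=K-6\ge0,\qquad I_0:=[I-6]_+ .
\]
Since $16^K<16\kappa$, we have $67\nu16^{K_0}\le L$. Chains with $m\le4^{K_0}$ thus give $L$-smooth objectives in Lemma~\ref{lem:hide}. An instance with $\Delta(0)\le2^{11}\eps$ meets the initial condition in both cases: in case (GC), $\|x^\star\|^2\le2\Delta(0)/\nu\le R^2$.

\emph{Step 1: $T\le\cV_{K_0}(r)/48$ trials do not suffice.}
For $0\le k\le K_0$ set
\[
m_k:=\max\bigl\{4^k,\lceil8TF(2^kr)\rceil\bigr\},\qquad w_k:=4^k/m_k\le1 .
\]
We claim that there is a set $\mathcal K$ of indices with $m_k\le4^{K_0}$ and $\sum_{k\in\mathcal K}w_k\in[1,2]$. If $m_k=4^k$ for some $k$, take $\mathcal K=\{k\}$. This covers $F(r)=0$, for every finite $T$. Otherwise $m_k\le16TF(2^kr)$ for all $k$, so $\sum_kw_k\ge\cV_{K_0}(r)/(16T)\ge3$. The indices with $m_k>4^{K_0}$ contribute at most $\sum_k4^{k-K_0}\le4/3$. Adding the others one at a time until the sum reaches $1$ proves the claim.

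For each $k\in\mathcal K$ use a chain with parameter $m_k$, length $D_k=2m_k$, amplitude $a_k=2^kr/(8\nu m_k)$, and all thresholds equal to $2^kr$. By \eqref{eq:chain}, $\xi_{k,i}\le2^{k-1}r$, so the sum in \eqref{eq:budget} is at most $z^2/3$. Moreover $\nu m_ka_k^2=2^8w_k\eps$, which gives $\Delta(0)\le2^{11}\eps$.

Call chain $k$ \emph{slow} if at most $m_k$ of its coordinates are revealed by time $T$. The expected number revealed is at most $TF(2^kr)\le m_k/8$, so the chain is slow with probability at least $7/8$. Apply Markov's inequality to the total weight of the chains that are not slow. With probability at least $3/4$, the slow chains carry at least half of the weight, hence weight at least $1/2$.

A slow chain has at least $m_k$ hidden coordinates, each with $v_{k,i}\ge a_k/4$. It contributes at least $m_ka_k^2/16=16w_k\eps/\nu$ to the hidden sum. That sum is thus at least $8\eps/\nu$ with probability at least $3/4$, and Lemma~\ref{lem:hide} applies.

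\emph{Step 2: $T\le\cP_{K_0,I_0}(r)/16$ trials do not suffice.}
By Step~1 we may assume $F(r)>0$ and $I_0\ge1$, so we are in case (SC). Use a single chain with
\[
m=4^{K_0},\qquad D=(I_0+1)m,\qquad a=2^{K_0+I_0}r/(8\nu m).
\]
Then $\nu ma^2=2^84^{I_0}\eps$, so $\Delta(0)\le4^{I-1}\eps\le\Delta_0$. Split the coordinates into consecutive blocks $j=0,\dots,I_0$ of length $m$, and give block $j$ the threshold $2^{K_0+I_0-j}r$. In block $j$ we have $v_i\le a2^{-j}$. By \eqref{eq:chain}, each $\xi_i$ is at most half its threshold, so \eqref{eq:budget} holds.

The time needed to reveal the first $I_0$ blocks is a sum of geometric variables whose means add up to $\cP_{K_0,I_0}(r)$. A geometric variable on $\{1,2,\dots\}$ is at most one eighth of its mean with probability at most $1/8$. Apply Markov's inequality as in Step~1, with the means as weights. With probability at least $3/4$, the variables exceeding one eighth of their means carry at least half of the total mean. The sum then exceeds $\cP_{K_0,I_0}(r)/16\ge T$, so the last block is still hidden after time $T$. It contributes at least $ma^24^{-I_0-1}=64\eps/\nu$ to the hidden sum, and Lemma~\ref{lem:hide} applies.

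\emph{Step 3: Combining the bounds.}
The two steps give $T^\star\ge\max\{\cV_{K_0}(r)/48,\ \cP_{K_0,I_0}(r)/16\}$. Each term of $\cP_{K_0,I}(r)$ is at most $\cV_{K_0}(r)$. With \eqref{eq:compare} and $r\le\bar r_\eps$, this yields
\[
\cP_{K,I}(\bar r_\eps)+\cV_K(\bar r_\eps)\le4^6\bigl[\cP_{K_0,I_0}(r)+6\cV_{K_0}(r)\bigr]+5^6\,\cV_{K_0}(r)\le C\,T^\star .\qedhere
\]
\end{proof}

\end{document}
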